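# The Limits of Pendent and Flat Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every symmetric and crossing submodular set function has a *pendent pair* and a *flat pair*. For each of these pairs, the value of any separating set is bounded from below in terms of singleton values. In this paper, we determine how far such bounds can be improved. We consider all monotone bounds that depend on the smallest and largest singleton values in the pair and in the separating set. We prove that every real-valued symmetric and crossing submodular function has a pair meeting such a bound if and only if the bound satisfies a cyclic inequality. In that case one greedy ordering finds the pair. Otherwise, a function built from a weighted cycle defeats all pairs at once. Graphs admit stronger bounds. For $\alpha,\beta\in[0,1]$, every edge-weighted graph has a pair that is pendent up to a factor $\alpha$ and flat up to a factor $\beta$ if and only if $2\alpha+\beta\le 2$. Every simple graph with at least two vertices has two vertices of the same degree $k$ that are joined by $k$ edge-disjoint paths.

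## 1 Introduction

Let $(G=(V,E),w)$ be a graph with $n=|V|\ge2$ vertices and nonnegative edge weights. We write $d(X)$ for the total weight of the edges between $X$ and $V-X$. A set $X$ *separates* $u$ and $v$ if it contains exactly one of them, and $\lambda(u,v)$ is the least value of $d$ on such sets. For $\alpha,\beta\in[0,1]$, we call a pair $\{u,v\}$ of distinct vertices *$\alpha$-pendent* if

$$d(X)\ge\alpha\min\{d(u),d(v)\}\quad\text{for all $X$ that separate $u$ and $v$,}\tag{1}$$

and *$\beta$-flat* if

$$d(X)\ge\beta\min_{x\in X}d(x)\quad\text{for all $X$ that separate $u$ and $v$.}\tag{2}$$

A 1-pendent pair is *pendent* and a 1-flat pair is *flat*. We use the same terms for any set function $f$ in place of $d$.

Pendent pairs go back to Gomory and Hu [1] and Mader [4, 5]. A maximum adjacency ordering (MA ordering) finds one. This is the basis of the minimum cut algorithm of Nagamochi and Ibaraki [7] and of its extension to symmetric submodular functions by Queyranne [8]. Nagamochi [6] introduced flat pairs, showed that a minimum degree ordering (MD ordering) finds one, and used them to compute all extreme subsets. He also showed that some pair is both pendent and flat when all singletons have the same value, and gave a weighted graph with no such pair.

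The strongest inequality of this kind that we know of is due to Iwata and Konno [2]. For a symmetric submodular function $f$ and any $\theta\in[0,1]$, they give an ordering whose last two elements $u,v$ satisfy

$$f(X)\ge(1-\theta)\min\{f(u),f(v)\}+\theta\min_{x\in X}f(x)\tag{3}$$

for all separating sets $X$. For graphs, this gives a pair that is $\alpha$-pendent and $\beta$-flat whenever $\alpha+\beta\le1$. The counterexamples in [2] concern the last two elements of these orderings. They leave open what a pair chosen in some other way can achieve.

In this paper, we study that question for three classes of functions.

For real-valued symmetric and crossing submodular functions, the class for which [6] proves its flat pair theorem, we consider every monotone bound in terms of the smallest and largest singleton values in $\{u,v\}$ and in $X$. We prove that such a bound can always be met if and only if it is dominated by

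$$p-\psi(p)+\psi\Big(\min_{x\in X}f(x)\Big),\qquad p=\min\{f(u),f(v)\},\tag{4}$$

for some nondecreasing 1-Lipschitz function $\psi$. That (4) can be met is a routine extension of [2, 6]. Our main contribution is the converse: for every other bound, we construct a function in which *no* pair meets it. The function takes negative values. For bounds that commute with adding a constant, the construction also applies to graphs, and shows that (3) is best possible among them.

For edge-weighted graphs, the region $\alpha+\beta\le1$ can be enlarged. We prove that the exact region is $2\alpha+\beta\le2$. Thus some flat pair is always $\frac12$-pendent, some pair is always $\frac23$-pendent and $\frac23$-flat, and neither constant can be raised.

For unweighted simple graphs, there is no trade-off. We prove that some pair satisfies

$$d(u)=d(v)=\lambda(u,v).\tag{5}$$

Such a pair is both pendent and flat, so simple graphs do not need the regularity assumption of [6]. Statement (5) strengthens both the existence of pendent pairs and the elementary fact that two vertices have the same degree. Mader [5] and Lo and Schmidt [3] gave lower bounds on the number of pendent pairs in simple graphs, but the pairs they count may have unequal degrees.

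Section 2 gives definitions and states the three theorems. Section 3 proves the characterization for set functions. Sections 4 and 5 treat weighted and simple graphs, and Section 6 makes concluding remarks.

## 2 Preliminaries

Throughout, $V$ is a finite set with $n=|V|\ge2$. We write $v$ for $\{v\}$ and $X+v$ for $X\cup\{v\}$. A set $Y$ *splits* $C$ if both $C\cap Y$ and $C-Y$ are nonempty. Two sets $X,Y$ *intersect* if $X\cap Y$, $X-Y$ and $Y-X$ are nonempty, and they *cross* if moreover $X\cup Y\ne V$.

A function $f:2^V\to\Re$ is *symmetric* if $f(X)=f(V-X)$ for all $X$. It is *fully* (resp., *crossing*) *submodular* if

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)\tag{6}$$

for all (resp., all crossing) $X,Y$. It is *fully* (resp., *intersecting*) *posi-modular* if

$$f(X)+f(Y)\ge f(X-Y)+f(Y-X)\tag{7}$$

for all (resp., all intersecting) $X,Y$. A symmetric and fully submodular function is fully posi-modular, by (6) applied to $X$ and $V-Y$. We denote the time for one evaluation of $f$ by $T_f$.

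For a nonempty set $X$, let

$$\ell(X)=\min_{x\in X}f(x),\qquad h(X)=\max_{x\in X}f(x).$$

Let $I\subseteq\Re$ be nonempty. A *bound* on $I$ is a function $\Phi:I^4\to\Re$ that is nondecreasing in each argument. Suppose that all singleton values of $f$ lie in $I$. We call $P=\{u,v\}$ a *$\Phi$-pair* if

$$f(X)\ge\Phi\big(\ell(P),h(P),\ell(X),h(X)\big)\quad\text{for all $X$ that separate $u$ and $v$.}\tag{8}$$

Pendent pairs correspond to $\Phi(p,p',x,x')=p$, and flat pairs to $\Phi(p,p',x,x')=x$.

**Theorem 1** *For a bound $\Phi$ on $I$, the following are equivalent.*

(i) *Every symmetric and crossing submodular function with singleton values in $I$ has a $\Phi$-pair.*

(ii) *For all $k\ge1$ and $p_1,\dots,p_k,t\in I$, with $p_{k+1}=p_1$,*
$$\sum_{i=1}^k\Phi(p_i,t,p_{i+1},t)\le\sum_{i=1}^kp_i.\tag{9}$$

(iii) *There is a function $\psi:I\to\Re$ such that both $\psi(x)$ and $x-\psi(x)$ are nondecreasing and*
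$$\Phi(p,p',x,x')\le p-\psi(p)+\psi(x)\quad\text{for all }p,p',x,x'\in I.\tag{10}$$

*If (iii) holds and the values $\psi(f(v))$ are given, then a $\Phi$-pair of such a function $f$ can be found in $O(n^2T_f)$ time.*

In particular, the two maxima $h(P)$ and $h(X)$ never help.

The values $f(\emptyset)$ and $f(V)$ play no role in (8). Lowering them sufficiently makes any symmetric and crossing submodular function fully submodular. Hence Theorem 1 also holds with "fully" in place of "crossing". What distinguishes cut functions of graphs and hypergraphs is that they are fully submodular with $f(\emptyset)=0$.

**Theorem 2** *Let $\alpha,\beta\in[0,1]$.*

(i) *If $2\alpha+\beta\le2$, then every symmetric and fully submodular function $f$ with $f(\emptyset)=0$ has a pair that is both $\alpha$-pendent and $\beta$-flat.*

(ii) *If $2\alpha+\beta>2$, then some edge-weighted path has no such pair.*

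For vertices of a graph, write $u\sim v$ if $u=v$ or (5) holds. This is an equivalence relation, because $\min\{\lambda(u,v),\lambda(v,z)\}\le\lambda(u,z)\le d(u)$ for distinct $u,v,z$.

**Theorem 3** *Every unweighted simple graph with $n\ge2$ vertices has two distinct vertices $u,v$ with $d(u)=d(v)=\lambda(u,v)$. If its minimum degree is $\delta\ge1$, then $\sim$ has at most $n-\delta$ classes. This number is attained for all $1\le\delta<n$.*

## 3 Bounds for Set Functions

We prove Theorem 1 after three lemmas. The first gives the ordering. For a function $b:V\to\Re$, we call $(v_1,\dots,v_n)$ a *$b$-ordering* if each $v_i$ minimizes

$$f(V_{i-1}+v)-f(v)+2b(v)\quad\text{over }v\in V-V_{i-1},$$

where $V_i=\{v_1,\dots,v_i\}$ and $V_0=\emptyset$. It can be computed in $O(n^2T_f)$ time. The choice $b=0$ gives MA orderings, $b(v)=f(v)$ gives MD orderings, and $b(v)=\theta f(v)$ gives the orderings of [2].

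The next lemma can be derived from [2, Lemma 1] by adding a modular function to $f$. For completeness, we prove it by Nagamochi's induction [6].

**Lemma 4** *Let $f$ be symmetric and crossing submodular, and let $(v_1,\dots,v_n)$ be a $b$-ordering. Then every $X$ that separates $v_{n-1}$ and $v_n$ satisfies*
$$f(X)\ge f(v_n)-b(v_n)+\min_{x\in X}b(x).$$

PROOF: Put $c=f(v_n)-b(v_n)$. For $X\subseteq V-V_i$ and $x\in V-V_i$, let

$$f_i(X)=\tfrac12\big(f(X)+f(V_i\cup X)\big),\qquad b_i(x)=f_i(x)-f(x)+b(x).$$

Then $f_i$ is symmetric on $V-V_i$, and $v_{i+1}$ minimizes $b_i$. We show for $i=n-2,\dots,0$ that

$$f_i(X)\ge c+\min_{x\in X}b_i(x)\quad\text{for all $X\subseteq V-V_i$ that separate $v_{n-1}$ and $v_n$.}\tag{11}$$

The case $i=0$ is the lemma. For $i=n-2$, we have $f_i(v_{n-1})=f_i(v_n)=c+b_i(v_n)\ge c+b_i(v_{n-1})$. Now assume (11) for some $i\ge1$, and let $X\subseteq V-V_{i-1}$ separate $v_{n-1}$ and $v_n$.

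Case-1. $v_i\notin X$: Choose $x\in X$ with $f_i(X)\ge c+b_i(x)$. We have

$$f(V_{i-1}\cup X)+f(V_i+x)\ge f(V_i\cup X)+f(V_{i-1}+x).$$

Indeed, this is an identity if $X=\{x\}$, and otherwise the two sets on the left cross. Hence $f_{i-1}(X)-b_{i-1}(x)\ge f_i(X)-b_i(x)\ge c$.

Case-2. $v_i\in X$: Case-1 applies to $Y=(V-V_{i-1})-X$. By symmetry and the choice of $v_i$,
$$f_{i-1}(X)=f_{i-1}(Y)\ge c+\min_{y\in Y}b_{i-1}(y)\ge c+b_{i-1}(v_i).$$

Thus (11) holds for $i-1$. ∎

The second lemma is the main construction. We take a cycle whose edges are alternately light and heavy, so that only the two ends of a heavy edge can form a $\Phi$-pair. To defeat such a pair, we cut its heavy edge together with a light edge of a prescribed type. The arc between the two edges must avoid all vertices of smaller value than that type. Arranging the types according to divisibility by powers of two makes this possible for every heavy edge and every type.

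**Lemma 5** *If (9) fails, then there is a symmetric and crossing submodular function with singleton values in $I$ that has no $\Phi$-pair.*

PROOF: Take a sequence that violates (9). We may assume that $k\ge2$, by repeating the sequence if $k=1$. By monotonicity, we may also assume that $t\ge p_i$ for all $i$. Renumber the terms so that $p_1\ge p_2\ge\dots\ge p_k$, and let $\pi(r)$ be the index of the successor of term $r$ in the original cyclic order. Then $\pi$ is a cyclic permutation of $\{1,\dots,k\}$ without fixed points, and

$$\varepsilon=\frac1k\sum_{r=1}^k\big(\Phi(p_r,t,p_{\pi(r)},t)-p_r\big)>0.$$

We choose positive numbers $\sigma_1,\dots,\sigma_k$ such that

$$p_r-\sigma_r+\sigma_{\pi(r)}=\Phi(p_r,t,p_{\pi(r)},t)-\varepsilon,\qquad 1\le r\le k.\tag{12}$$

They exist because the prescribed differences $\sigma_{\pi(r)}-\sigma_r$ sum to zero, and a common constant may be added to all $\sigma_r$. Let $\sigma_0=\max_{1\le r\le k}(\sigma_r+t-p_r)$. Choose $K$ so large that

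$$K+p_r-\sigma_r>0\quad\text{and}\quad\sigma_0+\sigma_r-K<\Phi(p_k,p_k,p_k,p_k),\qquad 1\le r\le k.\tag{13}$$

*The function.* Let $N=2^k$. For an integer $i$, let $\nu(i)$ be the largest $r\in\{0,\dots,k\}$ such that $2^r$ divides $i$. This depends only on $i$ modulo $N$. Let $H$ be the cycle

$$x_0,\ y_0,\ x_1,\ y_1,\ \dots,\ x_{N-1},\ y_{N-1},$$

with indices modulo $N$, and let $V$ be its vertex set. We call $\nu(i)$ the *rank* of $x_i$ and of $y_i$, and give the edge $x_iy_i$ weight $\sigma_{\nu(i)}$.

The *blocks* $B_i=\{y_i,x_{i+1}\}$ partition $V$. Each block consists of one vertex of rank $0$ and one vertex of some rank $r\ge1$. We give the edge between them weight $K+p_r-\sigma_r$.

A vertex $v$ of rank $r\ge1$ has $d_H(v)-K=p_r$. The other vertex $v'$ of its block has $d_H(v')-K=\sigma_0+p_r-\sigma_r\ge t$. Define

$$f(X)=\begin{cases}t&\text{if $X$ or $V-X$ is a single vertex of rank $0$,}\\ d_H(X)-K&\text{otherwise.}\end{cases}$$

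Then $f$ is symmetric and $f\le d_H-K$, with equality whenever $2\le|X|\le|V|-2$. Both members of a crossing pair have sizes in this range, so $f$ is crossing submodular. The singleton values are $t$ at rank $0$ and $p_r$ at rank $r\ge1$. They lie in $I$ and are nonincreasing in the rank.

*Pairs that are not blocks.* Such a pair is separated by a block, whose value is $\sigma_0+\sigma_r-K$ for some $r$. All singleton values are at least $p_k$. By (13) and the monotonicity of $\Phi$, this block violates (8).

*Pairs that are blocks.* Let $P=B_i$ have ranks $0$ and $r$, so that $\ell(P)=p_r$ and $h(P)=t$. Put $s=\pi(r)$. We choose an integer $j$ as follows.

- If $s<k$, then $j$ is the midpoint of the two consecutive multiples of $2^{s+1}$ that enclose $i+\frac12$.
- If $s=k$, then $j$ is the least multiple of $N$ that exceeds $i+\frac12$.

In both cases $\nu(j)=s$, and every integer $j'$ strictly between $i+\frac12$ and $j$ has $\nu(j')<s$. Since $s\notin\{0,r\}$, the integer $j$ is congruent to neither $i$ nor $i+1$ modulo $N$. Hence either $2\le j-i\le N-1$ or $1\le i-j<N/2$. Let

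$$X=\begin{cases}\{x_{i+1},y_{i+1},\dots,x_{j-1},y_{j-1},x_j\}&\text{if }j>i,\\ \{y_j,x_{j+1},y_{j+1},\dots,x_i,y_i\}&\text{if }j<i.\end{cases}$$

This is an arc of $H$ with $3\le|X|\le|V|-3$, and it separates the two vertices of $P$. Its largest rank is $s$, so $\ell(X)=p_s$. It contains a vertex with the odd index $j-1$ or $j+1$, so $h(X)=t$. The only edges leaving $X$ are the edge of $P$ and $x_jy_j$. Therefore, by (12),

$$f(X)=(K+p_r-\sigma_r)+\sigma_s-K=\Phi(p_r,t,p_s,t)-\varepsilon.$$

Thus $X$ violates (8), and $f$ has no $\Phi$-pair. ∎

An instance with eight elements is worked out in the Appendix.

The third lemma begins with the usual construction of a potential from shortest walks, as in Rockafellar's theorem on cyclic monotonicity [9]. We then make the potential monotone.

**Lemma 6** *Condition (ii) of Theorem 1 implies condition (iii).*

PROOF: Let $\varphi(p,x)=\sup_{t\in I}\Phi(p,t,x,t)$, and fix $o\in I$. For $t\ge o$, inequality (9) with $k=2$ gives $\Phi(p,t,x,t)\le p+x-\Phi(x,o,p,o)$. Hence $\varphi$ is finite. It is nondecreasing in both arguments, and $\Phi(p,p',x,x')\le\varphi(p,x)$. Each term on the left of (9) is nondecreasing in $t$, so taking the supremum gives $\sum_i\varphi(p_i,p_{i+1})\le\sum_ip_i$.

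Give each arc $(p,x)\in I\times I$ the length $c(p,x)=p-\varphi(p,x)$. Then no closed walk has negative length. Let $\rho(p)$ be the infimum of the lengths of walks from $p$ to $o$. We have $-c(o,p)\le\rho(p)\le c(p,o)$ and $\rho(p)\le c(p,x)+\rho(x)$. Hence, for $q\ge p$ and $y\ge x$ in $I$,

$$\varphi(p,x)\le\varphi(q,y)\le q-\rho(q)+\rho(y).$$

It follows that the nondecreasing functions

$$A(p)=\inf_{q\in I,\ q\ge p}\big(q-\rho(q)\big),\qquad B(x)=\inf_{y\in I,\ y\ge x}\rho(y)$$

are finite and satisfy $\varphi(p,x)\le A(p)+B(x)$ and $A(x)+B(x)\le x$. Now put

$$\psi(x)=\sup_{y\in I}\big(B(y)-\max\{y-x,0\}\big).$$

For $y\le x$, the term in the supremum is at most $B(x)\le x-A(x)$. For $y>x$, it equals $B(y)-y+x\le x-A(y)\le x-A(x)$. Thus $B(x)\le\psi(x)\le x-A(x)$, which gives (10).

Each term is nondecreasing and 1-Lipschitz in $x$, and hence so is $\psi$. Therefore $x-\psi(x)$ is also nondecreasing. ∎

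**Proof of Theorem 1** Lemmas 5 and 6 show that (i) implies (ii) and that (ii) implies (iii). Assume (iii). Let $P=\{v_{n-1},v_n\}$ be the last two elements of a $b$-ordering with $b(v)=\psi(f(v))$. By Lemma 4 and the two monotonicity conditions on $\psi$, every separating set $X$ satisfies

$$f(X)\ge f(v_n)-\psi(f(v_n))+\psi(\ell(X))\ge\ell(P)-\psi(\ell(P))+\psi(\ell(X)).$$

By (10), $P$ is a $\Phi$-pair. This proves (i) and the time bound. ∎

**Corollary 7** *Let $\alpha,\beta\in[0,1]$. Every symmetric and crossing submodular function with positive singleton values has a pair that is $\alpha$-pendent and $\beta$-flat if and only if $\alpha+\beta\le1$.*

PROOF: Let $I=(0,\infty)$ and $\Phi(p,p',x,x')=\max\{\alpha p,\beta x\}$. For the sequence $(1,\eta)$, inequality (9) implies $\alpha+\beta\le1+\eta$, and $\eta>0$ is arbitrary. Conversely, if $\alpha+\beta\le1$, then $\psi(x)=\beta x$ satisfies (iii). ∎

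We call a bound $\Phi$ on $\Re$ *translation invariant* if adding a real number $y$ to all four arguments adds $y$ to its value. Among such bounds, (3) is optimal even for graphs.

**Corollary 8** *Let $\Phi$ be a translation invariant bound. Every edge-weighted graph has a $\Phi$-pair if and only if there is a $\theta\in[0,1]$ such that $\Phi(p,p',x,x')\le(1-\theta)p+\theta x$ for all arguments.*

PROOF: Sufficiency follows from Theorem 1 with $\psi(x)=\theta x$.

For necessity, suppose first that (9) fails, and take $H$, $K$ and $f$ from the proof of Lemma 5. The function $d_H-K$ agrees with $f$ on all violating sets used there, and its singleton values are no smaller. Hence it has no $\Phi$-pair. By translation invariance, neither has $d_H$.

So (9) holds, and we obtain $\psi$ as in (iii). Translation invariance gives

$$\Phi(p,p',x,x')\le p+\psi(x+y)-\psi(p+y)\quad\text{for all }y\in\Re.$$

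Since $\psi$ is 1-Lipschitz, the average of the right side over $y\in[0,L]$ is, for fixed $p$ and $x$,

$$p+\frac1L\int_p^x\big(\psi(L+z)-\psi(z)\big)\,dz=p+(x-p)\frac{\psi(L)-\psi(0)}L+O(1/L).$$

The quotient $(\psi(L)-\psi(0))/L$ lies in $[0,1]$. Any of its limit points as $L\to\infty$ serves as $\theta$. ∎

## 4 Edge-Weighted Graphs

This section proves Theorem 2. We first find a set $C$ of small value in which all pairs are $\beta$-flat, and then choose a pair that is pendent inside $C$. Both steps use the next lemma, which is a form of the uncrossing argument of Gomory and Hu [1].

Let $g$ be a function on the nonempty subsets of a set $U$ with $|U|\ge2$. A *minimizing chain* of $g$ is a sequence $U=C_0\supset C_1\supset\dots\supset C_s$ with $|C_s|=1$ in which each $C_{j+1}$ minimizes $g$ over the nonempty proper subsets of $C_j$.

**Lemma 9** *Let $C_0,\dots,C_s$ be a minimizing chain of an intersecting posi-modular function $g$. If $0\le j<s$ and $Y\subseteq U$ splits $C_j$, then*
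$$g(Y)\ge\min\{g(C_j\cap Y),\,g(C_j-Y)\}\ge g(C_{j+1}).$$

PROOF: The second inequality holds by the choice of $C_{j+1}$. We prove the first by induction on $j$. It is trivial for $j=0$.

Let $Y$ split $C_{j+1}$. Then $Y$ splits $C_j$, so some $Z\in\{C_j\cap Y,\,C_j-Y\}$ has $g(Z)\le g(Y)$. The sets $Y$ and $Z$ divide $C_{j+1}$ into the same two parts. If $Z\subseteq C_{j+1}$, then $Z$ is one of these parts and we are done. Otherwise $Z$ and $C_{j+1}$ intersect, and

$$g(Z)+g(C_{j+1})\ge g(Z-C_{j+1})+g(C_{j+1}-Z).$$

Since $Z-C_{j+1}$ is a nonempty proper subset of $C_j$, its value is at least $g(C_{j+1})$. Hence $g(C_{j+1}-Z)\le g(Z)\le g(Y)$. ∎

**Proof of Theorem 2** (i) The function $f$ is nonnegative, because $2f(X)=f(X)+f(V-X)\ge2f(\emptyset)$. For nonempty $X$, let $g(X)=f(X)-\beta\ell(X)$. Passing to a nonempty subset cannot decrease $\ell$, so $g$ is intersecting posi-modular. Also $g(v)=(1-\beta)f(v)\ge0$ for every $v$.

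Take a minimizing chain of $g$ on $V$. Since it ends with a singleton, there is a least $j$ with $g(C_{j+1})\ge0$. Put $C=C_j$, so that $|C|\ge2$. By Lemma 9, every $Y$ that splits $C$ has $g(Y)\ge0$. Hence all pairs in $C$ are $\beta$-flat. Moreover, either $C=V$ or $g(C)<0$, and in both cases

$$f(C)\le\beta\ell(C).\tag{14}$$

Next, take a minimizing chain of the restriction of $f$ to the subsets of $C$. Let $\{v\}$ be its last set, and let $u\ne v$ belong to the preceding set. By Lemma 9,

$$f(Z)\ge f(v)\quad\text{for all $Z\subseteq C$ that separate $u$ and $v$.}\tag{15}$$

Let $X\subseteq V$ separate $u$ and $v$. Applying (7) to the pairs $X,\,X-C$ and $X,\,C$, and using $f(\emptyset)=0$, we obtain

$$f(X)+f(X-C)\ge f(X\cap C),\qquad f(X)+f(C)\ge f(X-C)+f(C-X).$$

We add these inequalities and use (14) and (15):

$$2f(X)\ge f(X\cap C)+f(C-X)-f(C)\ge(2-\beta)f(v)\ge2\alpha f(v).$$

Thus the $\beta$-flat pair $\{u,v\}$ is $\alpha$-pendent.

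(ii) Choose $\tau$ with $1-\alpha<\tau<\beta/2$, so that $0<\tau<\frac12$. Choose $r>1$ with $(1+r)\tau<\beta$, and a positive integer $N$ with $\beta r^N>1$. Consider the path

$$a,\ u_1,\ v_1,\ u_2,\ v_2,\ \dots,\ u_N,\ v_N,\ z.$$

The edge joining $u_i$ to its predecessor has weight $r^{i-1}$, the edge $u_iv_i$ has weight $(1/\tau-1)r^{i-1}$, and the edge $v_Nz$ has weight $r^N$. Then $d(v_i)\ge d(u_i)=r^{i-1}/\tau$, and

$$d(\{u_i,v_i\})=(1+r)r^{i-1}<\beta\,\ell(\{u_i,v_i\}),$$
$$d(V-a)=1<\beta\min\{1/\tau,\,r^N\}=\beta\,\ell(V-a).$$

These sets separate every pair other than the pairs $\{u_i,v_i\}$, so no other pair is $\beta$-flat. However, $\lambda(u_i,v_i)=(1-\tau)d(u_i)<\alpha\,d(u_i)$, so $\{u_i,v_i\}$ is not $\alpha$-pendent. ∎

## 5 Simple Graphs

We use the following result of Gomory and Hu.

**Theorem 10** [1] *For every edge-weighted graph, there is a tree $T$ on $V$ with edge weights $w'$ such that $\lambda(u,v)$ is the least weight on the path of $T$ between $u$ and $v$, and $w'(e)=d(X)$ whenever $X$ is the vertex set of a component of $T-e$.* ∎

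Counting edges along a cut tree is a familiar device, used for pendent pairs in [3]. Here we combine it with a choice of $n-1$ pairs in which each vertex is charged at most once as the end of larger degree. Let $D=\sum_{v}d(v)$ and $\delta=\min_vd(v)$. Let $W$ be the total weight of the edges of $G$ whose ends are adjacent in $T$.

**Lemma 11** *There is a set $F$ of $n-1$ pairs that forms a tree on $V$ and satisfies*
$$\sum_{\{u,v\}\in F}\max\{d(u),d(v)\}=D-\delta,\qquad\sum_{\{u,v\}\in F}\lambda(u,v)\ge D-W.$$

PROOF: Start with $n$ isolated vertices, and insert the edges of $T$ in nonincreasing order of $w'$. Each component keeps one of its vertices of minimum degree in $G$ as its representative. When an edge $e$ joins components with representatives $u$ and $v$, where $d(u)\ge d(v)$, we add $\{u,v\}$ to $F$, discard $u$, and keep $v$.

The pairs in $F$ form a tree. The final representative has degree $\delta$, and every other vertex is discarded exactly once. This gives the equality.

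In the step for $e$, the path of $T$ between $u$ and $v$ consists of $e$ and edges inserted earlier. Hence $\lambda(u,v)=w'(e)$. An edge $xy$ of $G$ contributes to $w'(e)$ exactly when $e$ lies on the path of $T$ between $x$ and $y$. Writing $\mathrm{dist}_T(x,y)$ for the number of edges on that path, we get

$$\sum_{\{u,v\}\in F}\lambda(u,v)=\sum_{xy\in E}w(xy)\,\mathrm{dist}_T(x,y)\ge2\sum_{xy\in E}w(xy)-W=D-W.\qquad∎$$

**Proof of Theorem 3** In an unweighted simple graph, $W\le n-1$. Lemma 11 gives

$$\sum_{\{u,v\}\in F}\big(\max\{d(u),d(v)\}-\lambda(u,v)\big)\le n-1-\delta.$$

The $n-1$ terms are nonnegative integers, so at least $\delta$ of them vanish. Since $\lambda(u,v)\le\min\{d(u),d(v)\}$, a vanishing term means that $u\sim v$. These pairs form a forest, so $\sim$ has at most $n-\delta$ classes.

For $\delta\ge1$, this also gives the required pair. If there are two isolated vertices, they form such a pair. If there is exactly one, we delete it and apply the result to the remaining graph, which has minimum degree at least 1.

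For sharpness, let $s=n-\delta+1$, and join distinct $i,j\in\{1,\dots,s\}$ when $i+j>s$. Vertex $i$ has degree $i$ if $2i\le s$ and degree $i-1$ otherwise, so the degrees are exactly $1,\dots,s-1$. Add $\delta-1$ vertices, each adjacent to all other vertices. The resulting graph has $n$ vertices and the $n-\delta$ distinct degrees $\delta,\dots,n-1$. ∎

Two small examples mark the limits of Theorem 3.

First, one pair of parallel edges can destroy the conclusion. The path on three vertices with edge multiplicities 1 and 2 has degrees 1, 3 and 2.

Second, edge-disjoint paths cannot be replaced by internally vertex-disjoint paths. Join a vertex $c$ to all vertices of a path $z_1z_2z_3z_4$, and attach a leaf to $z_4$. The only repeated degree is 3, at $z_2$, $z_3$ and $z_4$. Because of the leaf, at most two internally disjoint paths join $z_4$ to $z_2$ or to $z_3$. At most two join $z_2$ to $z_3$, since every path between them uses $c$ or the edge $z_2z_3$.

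For arbitrary weights, the same count determines how much of (5) survives.

**Corollary 12** *Every edge-weighted graph has a pair with $\lambda(u,v)\ge\frac12\max\{d(u),d(v)\}$, and $\frac12$ cannot be replaced by a larger constant.*

PROOF: We have $W\le D/2$, so the second sum in Lemma 11 is at least half of the first. Hence some pair in $F$ has the required property. In the star with edge weights $1,2,4,\dots,2^{N-1}$, every pair has $\lambda(u,v)/\max\{d(u),d(v)\}\le2^{N-1}/(2^N-1)$, which tends to $\frac12$. ∎

## 6 Conclusion

The pendent pair theorem, the flat pair theorem and the inequality of Iwata and Konno are the cases $\psi=0$, $\psi(x)=x$ and $\psi(x)=\theta x$ of (4). By Theorem 1, every bound of the form (8) that holds for all real-valued symmetric and crossing submodular functions follows from (4). For these bounds and this class, no way of choosing a pair gives a better guarantee than one greedy ordering.

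Theorems 2 and 3 show that weighted graphs admit stronger bounds, and simple graphs stronger ones still. We have not characterized all bounds that hold for weighted graphs: Corollary 8, Theorem 2 and Corollary 12 settle three families of them. We also do not know whether the pairs in Theorems 2 and 3 can be found as quickly as an MD ordering.

## Appendix

**An example of the construction in Lemma 5**

Let $\Phi(p,p',x,x')=\max\{p,x\}$, so that a $\Phi$-pair is a pair that is both pendent and flat. Inequality (9) fails for $p_1=t=2$ and $p_2=0$. We may take $\sigma_0=3$, $\sigma_1=2$, $\sigma_2=1$ and $K=6$. The cycle $H$ then has the following weights.

| edge | $x_0y_0$ | $y_0x_1$ | $x_1y_1$ | $y_1x_2$ | $x_2y_2$ | $y_2x_3$ | $x_3y_3$ | $y_3x_0$ |
|---|---|---|---|---|---|---|---|---|
| weight | 1 | 5 | 3 | 6 | 2 | 6 | 3 | 5 |

Here $f(x_0)=f(y_0)=0$, and all other singleton values are 2. Every block has a negative value, which excludes all pairs other than blocks.

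The block $\{y_0,x_1\}$ is not flat, since $X=\{x_1,y_1,x_2\}$ has $f(X)=1<2=\ell(X)$. The block $\{y_1,x_2\}$ is not pendent, since $X=\{x_2,y_2,x_3,y_3,x_0\}$ has $f(X)=1<2$. The remaining two blocks are mirror images of these.
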